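# Which Data Type Declarations Are Conservative in Matching Logic?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lucanu has given matching logic theories that capture the initial algebra and the final coalgebra of a container functor. We ask when adding such a theory to a specification lets the proof system derive new facts about the sorts already present. We consider Lucanu's specifications, built from parameters and finite sorts by products, sums, and (co)inductive declarations, and we assume that they include the natural numbers. Conservativity refers to sentences that quantify over the old sorts, under arbitrary hypotheses of the same form. When there are parameters, the hypotheses include finitely many consequences of the axiom of choice.

We prove that a declaration is conservative if and only if no choice of the parameters makes the new sort larger than all the old ones. The same condition characterizes the declarations that can be axiomatized without free set variables, and deciding it is coNP-complete. Without parameters, the derivable arithmetic depends only on the largest cardinality $\beth_n$ of a sort, grows strictly with $n$, and lies between the arithmetics of orders $n+1$ and $n+2$. We illustrate the results on lists, streams, and Moore machines.

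## 1 Introduction

In higher-order logic, a data type declaration is a definition. The initial algebra or final coalgebra is constructed from existing types [18], and such definitions are conservative [11]. Matching logic (ML) [16, 3] introduces data types by axioms instead. For each container functor $X\mapsto\sum_{a:A}X^{B[a]}$, Lucanu [14] gives an ML theory of its initial algebra and one of its final coalgebra, proves that they are satisfiable and that all their models are adequate, and proposes that a front-end generate them from declarations. Each theory has one existence axiom with a free set variable, called (Tab) and (Realisation), respectively.

Adequacy concerns models, and the ML proof system is incomplete. So a question remains for the user of such a front-end. *Can declaring a data type change what is derivable about the data types declared before it, and if so, for which declarations?*

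Let $S$ be a specification in the class of [14] that contains the natural numbers, and let $D$ be one more declaration. We call $D$ conservative if it yields no new sentence about the sorts of $S$, under any hypotheses about these sorts. If $S$ has parameters, the hypotheses must include that its sorts are comparable in size and that the infinite ones have pairing functions (Definition 2.3). We obtain the following results.

- $D$ is conservative iff, for all values of the parameters, its cardinality is at most that of some sort of $S$ (Theorem 5.2). Otherwise, it proves a new $\Pi^0_1$ sentence of arithmetic under finitely many satisfiable hypotheses. No hypotheses are needed when $S$ has no parameters.
- The same condition holds iff the free set variable of $D$ can be eliminated over $S$. Finitely many closed instances of the existence axiom then imply the axiom itself, given the hypotheses on sizes (Theorem 5.2).
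- The condition is equivalent to a finite syntactic test, so it does not depend on the continuum function. Deciding it is coNP-complete (Theorem 5.3).
- Without parameters, the derivable arithmetical sentences form a strict hierarchy whose union is the arithmetical part of higher-order arithmetic (Theorem 6.1). For example, strong normalization of System F is not derivable from such declarations of lists and finite trees, but it becomes derivable once streams of bits are declared.
- With parameters, the answer can depend on singular cardinals. Moore machines are not conservative over streams of outputs together with automata over the inputs, although they enlarge the specification only when there are at least $\aleph_{\omega_1}$ outputs (Section 7).

The closest results in ML are the conservativity of definedness over the one-sorted fixpoint-free logic [4], and the construction of models for combined theories [14, 12], which gives consistency. Outside ML, Schröder [17] observes that free data types need not be model-theoretically conservative in HasCASL. Leivant [13] bounds the strength of his first-order theories of finitely branching inductive and coinductive data by that of Peano arithmetic. Möllerfeld [15] shows that nested fixpoints over the natural numbers have the strength of $\Pi^1_2$-comprehension, and Curzi and Das [5] transfer this to type systems with fixpoints. These works treat a whole formalism at once, and none gives a criterion for a single declaration. Our general tools are classical: Henkin's general models [8], truth definitions combined with Gödel's theorem, and cardinal arithmetic [10, Chapter 5].

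Section 2 recalls the theories and defines conservativity. Section 3 describes derivability by a class of structures, and Section 4 compares the sizes of data types inside them. Section 5 proves the main theorem. Sections 6 and 7 are case studies, and the appendices contain the model constructions. The metatheory is ZFC.

## 2 Specifications and Conservativity

### 2.1 Matching Logic

Patterns are given by
$$\varphi::=x\mid X\mid\sigma\mid\varphi\,\varphi\mid\bot\mid\varphi\to\varphi\mid\exists x.\varphi\mid\mu X.\varphi,$$
where the body of $\mu X$ is positive in $X$. A model has a carrier $M$, an application $M\times M\to\mathcal P(M)$, and a subset of $M$ for each symbol $\sigma$. A pattern denotes a subset of $M$, and it *holds* if it denotes $M$ under every valuation. We write $\vdash$ for the standard proof system [3], in the applicative form of [2, Table 1]. Its axiom and rules for set variables are
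$$\varphi[\mu X.\varphi/X]\to\mu X.\varphi,\qquad \frac{\varphi[\psi/X]\to\psi}{(\mu X.\varphi)\to\psi},\qquad\frac{\varphi}{\varphi[\psi/X]},$$
called (Pre-Fixpoint), (Knaster–Tarski), and (Substitution).

The *base axioms* of [14] provide:

- definedness, and hence $=$, $\in$, and $\subseteq$;
- a sort $\mathit{Sort}$ of sort names, and the inhabitants $\top_s$ of each sort $s$;
- a total injective pairing $\langle x,y\rangle$, with projections and product sorts $s\otimes s'$;
- an element $\mathit{ini}$ whose application to every argument is empty.

We often write $s$ for $\top_s$.

### 2.2 The Theories of Initial Algebras and Final Coalgebras

A container consists of a sort $A$ of *shapes* and a sort $B[a]$ of *positions* for each $a:A$. The pattern $X^{B[a]}$ is matched by the *codes* $f$ such that $f\,b$ is a single element of $X$ for $b:B[a]$, and $f\,b$ is empty for all other $b$. If $B[a]$ is empty, it is matched only by $\mathit{ini}$. Put $\Phi(X)\equiv\exists a{:}A.\ \mathit{cons}\langle a,X^{B[a]}\rangle$.

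Both theories of [14] declare a sort $t$ and state that $\mathit{cons}\langle a,f\rangle$ is a single element for $a:A$ and $f\in\top^{B[a]}$. The theory of an *inductive* sort adds:

- (No Confusion): $\mathit{cons}$ is injective on these pairs;
- (No Junk): $t=\mu X.\Phi(X)$;
- (Ext): codes in $t^{B[a]}$ with the same values are equal;
- (Tab): if $R$ relates each $b:B[a]$ to exactly one element, and that element is in $t$, then the resulting function has a code.

The theory of a *coinductive* sort declares the sort $P=\sum_{a:A}B[a]$ and the term algebra $\mathit{List}(P)$ of *paths*. It adds:

- (No Coconfusion): the destructors $\mathit{out}$ and $\mathit{nxt}$ recover $a$ and $f$ from $\mathit{cons}\langle a,f\rangle$;
- (No Cojunk): $t=\nu X.\Phi(X)$;
- (Bisimilarity): the greatest bisimulation on $t$ is included in equality;
- (Realisation): $\mathit{Tree}(R)\to\exists x{:}t.\ \mathit{Beh}(x,R)$.

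Here $\mathit{Tree}(R)$ says that $R$ assigns at most one shape to each path, that it assigns a shape to the empty path, and that, if it assigns $a$ to $\pi$, then it assigns a shape to the extension of $\pi$ by $\langle a,b\rangle$ for each $b:B[a]$. The pattern $\mathit{Beh}(x,R)$ says that $\langle\pi,\mathit{out}\,y\rangle\in R$ whenever $y$ is reached from $x$ along $\pi$, where reachability is a least fixpoint.

In (Tab) and (Realisation), $R$ is a free set variable. We call them the *existence axioms*. No other axiom has a free set variable.

**Definition 2.1** ([14, Section 4.7]). A *specification* $S$ is a finite list of sorts, each of which is one of the following:

- a *parameter*, about which nothing is assumed;
- a finite sort, enumerated by distinct constants;
- a product of two earlier sorts;
- the dependent sum, the inductive sort, or the coinductive sort of a family $a:A\vdash B[a]$ over an earlier sort $A$.

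A family splits $A$ into *blocks* $A_1,\dots,A_k$ and equals an earlier sort $B_i$ on $A_i$. The blocks are $A$ itself, or the singletons of an enumerated sort, or the summands of a sum indexed by an enumerated sort. The theory $\Gamma_S$ consists of the base axioms and the axioms of all these sorts and families.

Each (co)inductive sort has its own constructor and destructors. We assume that every specification starts with the sort $\omega=\mu X.\,1+X$ of natural numbers, preceded only by the enumerated sorts that it needs. A *declaration over $S$* is one more (co)inductive sort $D$, and the extended specification is written $(S,D)$.

An *instance* chooses a set for each parameter. This determines an intended set, of cardinality $|s|$, for each sort $s$. By [14, Section 4 and Appendix B], $\Gamma_S$ has a model for every instance, and in every model the sorts are in bijection with the intended sets of the instance given by that model.

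### 2.3 Conservative Declarations

Arbitrary patterns can speak about sort names and about the whole carrier. They can say, for example, that no further sort exists. We therefore restrict attention to statements about the data.

For a (co)inductive sort $t$, let $\mathit{Out}_t(x,a)$ say that $a:A$ and $x=\mathit{cons}\langle a,f\rangle$ for some $f\in t^{B[a]}$. Let $\mathit{Child}_t(x,b,y)$ say that $f\,b=y$ for some such $a$ and $f$.

**Definition 2.2.** *Terms* are built by pairing from element variables and the constants of the enumerated sorts. The atomic *sorted formulas* over $S$ are
$$u=v,\quad u\in s,\quad u\in X,\quad u\in r,\quad \mathit{Out}_t(u,v),\quad\mathit{Child}_t(u,v,w),$$
where $u,v,w$ are terms, $s,t\in S$, and $r$ is an *auxiliary symbol*, i.e., a symbol not used by specifications. Sorted formulas are closed under the connectives, under $\exists x{:}s.\,\varphi$, and under $u\in\mu X.\exists x{:}s.(x\wedge\varphi)$ for $\varphi$ positive in $X$, where $s$ may now be any product of sorts of $S$. A *sorted sentence* has no free element variables, but it may have free set variables. A *sorted theory* is a set of sorted sentences.

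Auxiliary symbols can denote any operations or relations on the sorts. Addition and multiplication on $\omega$ are least fixpoints, so arithmetical sentences are sorted sentences.

If $S$ has parameters, let $\mathit{Card}_S$ be the finite sorted theory that states, with auxiliary symbols $r_{s,s'}$ and $r_s$ for all $s,s'\in S$:

- $r_{s,s'}$ is the graph of an injection $s\to s'$ or of an injection $s'\to s$;
- $r_s$ is the graph of an injection $s\times s\to s$ or of an injection $s\to\{0,\dots,n-1\}$ for some $n:\omega$.

By the axiom of choice, every model of $\Gamma_S$ expands to a model of $\mathit{Card}_S$. If $S$ has no parameters, let $\mathit{Card}_S=\emptyset$.

**Definition 2.3.** A declaration $D$ is *conservative over $S$* if
$$\Gamma_{S,D}\cup T\vdash\varphi\quad\text{implies}\quad\Gamma_S\cup T\vdash\varphi$$
for every sorted theory $T\supseteq\mathit{Card}_S$ over $S$ and every sorted sentence $\varphi$ over $S$.

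## 3 Describing Derivability by Structures

A derivation can apply an existence axiom only to sets that it can name. We reflect this by restricting the range of set variables, following Henkin [8].

**Frames.** A *frame* consists of a set $M$ with at least two elements, an injective pairing $M\times M\to M$, and a family of subsets of $M$, called *admissible*. We require that every first-order formula with least fixpoints, with elements and admissible sets as parameters, defines an admissible set. A least fixpoint is evaluated as the intersection of the admissible pre-fixpoints. Relations and functions are sets of pairs.

In a frame we can form products, tagged sums, and the set $X^*$ of words over an admissible set $X$. Induction on an inductively generated set holds for every property given by a formula. Functions into $M$ can be defined by structural recursion, since their graphs are least fixpoints.

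An *admissible coalgebra* for a container is an admissible set $Y$ with admissible operations that give a shape $\mathit{out}(y)\in A$ and children $y\cdot b\in Y$ for $b\in B[\mathit{out}(y)]$.

**Definition 3.1.** An *$S$-structure* is a frame with an interpretation of the constants by elements, and of the sorts and auxiliary symbols by admissible sets. Enumerated sorts, products, and sums have their usual meaning. Each (co)inductive sort $t$ is an admissible coalgebra satisfying the appropriate condition:

- ($\mu$) For every $a\in A$ and admissible $g:B[a]\to t$, exactly one $x\in t$ has shape $a$ and children $g$. Moreover, $t$ is the only admissible subset of $t$ that contains an element of $t$ whenever it contains all its children.
- ($\nu$) Every admissible coalgebra has exactly one admissible morphism into $t$.

The free set variables of a sorted sentence range over the admissible sets. Inside a structure, "finite" refers to its own sort $\omega$, which may be nonstandard.

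**Proposition 3.2.** *For sorted $T$ and $\varphi$ over $S$, we have $\Gamma_S\cup T\vdash\varphi$ iff $\varphi$ is true in every $S$-structure satisfying $T$.*

The proof is in Appendices A and B. It also shows that a model of $\Gamma_S$, with all subsets admissible, gives an $S$-structure.

**Collections.** We need to measure a data type before knowing that a structure contains it. Fix an $S$-structure. In the following definitions, formulas may use the sorts, their operations, the auxiliary symbols, and element parameters, but no further set parameters.

A *collection* is a family of admissible sets defined by a formula $\varphi(Z)$. A definable set is identified with the collection of its singletons. For definable sets $X,Y$, we write $X^Y$ for the collection of all admissible functions $Y\to X$. Products of collections are formed by tagged unions.

An *operator* is a map $Z\mapsto\{y\mid\psi(y,Z)\}$. We write $\mathcal X\le\mathcal Y$ if there are operators $i,r$ such that $i$ maps $\mathcal X$ into $\mathcal Y$ and $r(i(Z))=Z$ for all $Z\in\mathcal X$. For sets, this means that there is a definable injection. The usual explicit maps give the following laws, for nonempty sets.

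- (L1) $\le$ is a preorder compatible with products, $X^Y$ is monotone in $X$ and in $Y$, and $X_1^Y\times X_2^Y\le(X_1\times X_2)^Y$.
- (L2) If $X\le X_1^{Y_1}\times\dots\times X_k^{Y_k}$, then $X^Y\le X_1^{Y_1\times Y}\times\dots\times X_k^{Y_k\times Y}$.
- (L3) $X\le2^X$ and $X^Y\le2^{X\times Y}$.
- (L4) If $X$ has at least two elements and $X\times X\le X$, then $\omega\le X$ and $X^*\le X$.

For (L2), apply the given operators pointwise. For (L4), let $j$ be the pairing on $X$ and let $u\ne v$. Iterating $x\mapsto j(u,x)$ from $j(v,v)$ embeds $\omega$, and a word is coded by its length and its iterated pair.

**Trees.** For a container over sorts of $S$, let $B$ be the union of the sets $B[a]$ for $a\in A$. A *tree* is an admissible function $\tau$ from a subset of $B^*$ to $A$, whose domain contains the empty word, and contains $wb$ iff it contains $w$ and $b\in B[\tau(w)]$. It is *well-founded* if its domain is the only admissible set of nodes that contains a node whenever it contains all its successors.

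Let $\mathit{Trees}(t)$ be the collection of all trees if $t$ is coinductive, and of the well-founded trees if $t$ is inductive. This also makes sense for a new declaration $D$. Each element $y$ of an admissible coalgebra unfolds to a tree $\tau_y$.

**Lemma 3.3.** *In every $S$-structure:*

1. *$t\le\mathit{Trees}(t)\le t$ for each (co)inductive sort $t\in S$;*
2. *if $\mathit{Trees}(D)\le m$ for a set $m$, then the structure expands, on the same frame, to an $(S,D)$-structure with $D\subseteq m$.*

*Proof.* (1) It suffices to show that $x\mapsto\tau_x$ is a bijection onto $\mathit{Trees}(t)$, since both it and its inverse are then operators.

Assume ($\nu$). The domain of a tree $\tau$ is an admissible coalgebra, and the image of its root in $t$ unfolds to $\tau$. Two elements unfolding to $\tau$ give two morphisms from this coalgebra, so they are equal.

Assume ($\mu$). By induction on $x$, the tree $\tau_x$ is well-founded and determines $x$. By induction on the nodes of a well-founded tree, each of its subtrees is some $\tau_x$. In this step, the elements representing the children are unique, so they form an admissible function.

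(2) Let $i,r$ witness the inequality. The set of all $z\in m$ such that $r(z)\in\mathit{Trees}(D)$ and $i(r(z))=z$ is admissible, and it indexes the trees bijectively. Take it as $D$, and transport root shapes and subtrees to it.

In the coinductive case, a morphism from an admissible coalgebra must preserve unfoldings, so $y\mapsto i(\tau_y)$ is the only one. In the inductive case, an admissible family of well-founded trees can be placed under a given root in exactly one way, and the result is well-founded. The induction clause of ($\mu$) follows by induction on the nodes of each tree. ∎

## 4 Comparing the Sizes of Data Types

### 4.1 The Factors of a Sort

We distinguish four *kinds* of sets: empty, singleton, finite with at least two elements, and infinite. In a structure, $X$ is finite if $X\le\{0,\dots,n-1\}$ for some $n\in\omega$, and infinite if $\omega\le X$. These cases exclude each other by the pigeonhole principle.

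A *profile* assigns a kind to each parameter. Every instance has a profile. By (L4), so does every structure satisfying $\mathit{Card}_S$.

Fix a profile. By recursion along $(S,D)$, we assign to each sort $s$:

- a kind;
- a set $\mathrm{par}(s)$, consisting of $\omega$ and some infinite parameters;
- a set $\mathrm{pow}(s)$ of pairs $(p,C)$, where $p\in\mathrm{par}(s)$ and $C$ is an earlier infinite sort.

The *factors* of $s$ are the sets $p\in\mathrm{par}(s)$ and the collections $p^C$ for $(p,C)\in\mathrm{pow}(s)$.

The kinds of enumerated sorts, products, and sums are computed as for cardinals. A sort that is not infinite has $\mathrm{par}=\{\omega\}$ and $\mathrm{pow}=\emptyset$. An infinite parameter $p$ has $\mathrm{par}=\{\omega,p\}$ and $\mathrm{pow}=\emptyset$. For an infinite product, take the unions of the sets assigned to its components. For an infinite sum $\sum_iA_i\times B_i$, take the unions over the components of its nonempty summands. A block is treated as the earlier sort or singleton of which it is a copy, and a union of blocks is treated as their sum.

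Now let $t$ be (co)inductive. Discard the empty blocks. Let $A^+$ be the union of the blocks with $B_i$ nonempty, and let $\mathcal L$ be the set of the infinite $B_i$. There are two *degenerate* cases:

- If $t$ is inductive and $A^+=A$, then $t$ is empty.
- If $A^+$ is empty, or if $t$ is coinductive and $A$ is a singleton, then $t$ is a copy of $A$ and receives the data of $A$.

In all other cases $t$ is infinite, and
$$\mathrm{par}(t)=\mathrm{par}(A)\cup\bigcup_{L\in\mathcal E}\mathrm{par}(L),\qquad \mathrm{pow}(t)=\mathrm{pow}(A)\cup\big(\mathrm{par}(K)\times\mathcal E\big),$$
where $K$ and $\mathcal E$ are given by the following table.

| Row | The sort $t$ | $K$ | $\mathcal E$ |
|---|---|---|---|
| 1 | inductive | $A$ | $\mathcal L$ |
| 2 | coinductive; some $B_i$ has at least two elements | $A$ | $\mathcal L\cup\{\omega\}$ |
| 3 | coinductive; each $B_i$ has at most one element, and $A^+$ has at least two | $A^+$ | $\{\omega\}$ |
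| 4 | coinductive; each $B_i$ has at most one element, and $A^+$ is a singleton | $A^+$ | $\emptyset$ |

Note that $(p,C)\in\mathrm{pow}(s)$ implies $\mathrm{par}(C)\subseteq\mathrm{par}(s)$. In the rest of this section, $D$ stands for $\mathit{Trees}(D)$ inside an $S$-structure.

**Lemma 4.1.** *Consider an $S$-structure that satisfies $\mathit{Card}_S$ and has the given profile.*

1. *Each $s\in S\cup\{D\}$ has the assigned kind and is $\le$ a finite product of its factors, possibly with repetitions. If $s$ is infinite, each of its factors is $\le s$.*
2. *The infinite sorts of $S$ are pairwise comparable, and each satisfies $s\times s\le s$.*

*Proof.* We prove both claims by induction along the specification. They are clear for $\omega$, and (1) is clear for parameters and enumerated sorts.

A nonempty product is above each of its components. A finite sum of nonempty sets is above each summand, and below the product of $\omega$ and the summands. This gives (1) for products, sums, and unions of blocks.

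Let $t$ be (co)inductive. By Lemma 3.3(1), we may replace it by $\mathcal T=\mathit{Trees}(t)$. In the first degenerate case there is no well-founded tree, and in the second a tree is determined by its root shape. For the other cases, put $\hat A=A+\omega$ and $\hat K=K+\omega$.

*Lower bounds.* Choose $a_1\in A^+$ and a shape $a_0\ne a_1$, with $a_0\notin A^+$ in row 1. Code $a\in A$ by the tree with root shape $a$ and all other shapes $a_0$. Code $n\in\omega$ by the tree with shape $a_1$ at depths $\le n+1$ and $a_0$ below. These trees are distinct, and they are well-founded in row 1. Hence $\hat A\le\mathcal T$.

We also have $\hat K^L\le\mathcal T$ for each $L\in\mathcal E$:

- For $L\in\mathcal L$, place the trees coding the values of $g:L\to\hat A$ under a root whose positions are $L$.
- For $L=\omega$ in row 2, choose a shape with at least two positions, and let $b$ be one of them. Put this shape at all nodes $b^n$, and put the tree coding $g(n)$ at the other successors of $b^n$.
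- In row 3, every admissible function $\omega\to K$ gives a tree. Since $\hat K\le K\times2^\omega\le K^\omega$, (L2) gives $\hat K^\omega\le K^\omega\le\mathcal T$.

Together with $L\le2^L$ and the induction hypothesis, these inequalities put every factor below $\mathcal T$.

*Upper bound.* By (2) for earlier sorts, $\hat A\times\hat A\le\hat A$, so $\hat A^*\le\hat A$. There are three cases.

- In rows 1 and 2 with $\mathcal E\neq\emptyset$, let $L$ be a largest member of $\mathcal E$. Then $B^*\le L$. Extending a tree by the value $0\in\omega$ outside its domain gives $\mathcal T\le\hat A^{B^*}\le\hat K^L$.
- In row 1 with $\mathcal E=\emptyset$, the set $B$ is finite. By induction on its nodes, a well-founded tree is finite, so it is coded by a word over $\hat A$. Hence $\mathcal T\le\hat A$.
- In rows 3 and 4, a tree has a single branch, so it is a word over $A$ or a function $\omega\to K$. Hence $\mathcal T\le\hat A\times\hat K^\omega$ in row 3, and $\mathcal T\le\hat A$ in row 4.

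By (L2), $\hat K^L$ is below a product of collections $p^L$ with $p\in\mathrm{par}(K)$ and $p^{C\times L}$ with $(p,C)\in\mathrm{pow}(K)$. By (2), either $C\times L\le C$ or $C\times L\le L$. So each of these collections is below a factor of $t$. This proves (1).

If $S$ has parameters, (2) follows from $\mathit{Card}_S$. Otherwise, all factors have the form $\omega$ or $\omega^C$ for an earlier infinite sort $C$. By the induction hypothesis and (L1), these are pairwise comparable and above their own squares. By (1), an infinite sort is both above and below its largest factor, and (2) follows. ∎

Applying the lemma to ordinary models, we obtain, for every instance of the profile and every infinite sort $s$,
$$|s|=\max\big(\{|p|\mid p\in\mathrm{par}(s)\}\cup\{|p|^{|C|}\mid(p,C)\in\mathrm{pow}(s)\}\big).\tag{1}$$
In particular, within the profile, $|s|$ depends only on the parameters in $\mathrm{par}(s)$.

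### 4.2 A Complete Test for Inequalities

Let $S_\infty$ be the set of the sorts of $S$ that are infinite in the given profile. For $\mathcal S\subseteq S_\infty$, let $\mathrm{par}(\mathcal S)$ and $\mathrm{pow}(\mathcal S)$ be the unions over its members. Put
$$\partial\mathcal S=\{C\mid(q,C)\in\mathrm{pow}(\mathcal S)\text{ for some }q\},\qquad
\partial_p\mathcal S=\begin{cases}\partial\mathcal S&\text{if }p\in\mathrm{par}(\partial\mathcal S),\\ \{C\mid(p,C)\in\mathrm{pow}(\mathcal S)\}&\text{otherwise.}\end{cases}$$
Informally, $\partial_p\mathcal S$ lists the exponents available for the base $p$. When $p$ is below an exponent, all exponents are available.

**Definition 4.2.** By recursion on $s$, we write $s\preceq\mathcal S$ if $\mathrm{par}(s)\subseteq\mathrm{par}(\mathcal S)$ and $C\preceq\partial_p\mathcal S$ for every $(p,C)\in\mathrm{pow}(s)$.

Since $\omega\in\mathrm{par}(s)$, the relation $s\preceq\emptyset$ never holds.

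**Lemma 4.3.** *If $s\preceq\mathcal S$, then, in every $S$-structure of the given profile satisfying $\mathit{Card}_S$, we have $s\le m$ for a largest member $m$ of $\mathcal S$.*

*Proof.* We use induction on $s$. By Lemma 4.1, it suffices to put every factor of $s$ below $m$. Each $p\in\mathrm{par}(s)$ is a factor of a member of $\mathcal S$, so $p\le m$.

Let $(p,C)\in\mathrm{pow}(s)$. By the induction hypothesis, $C\le L$ for a largest $L\in\partial_p\mathcal S$. If $p\notin\mathrm{par}(\partial\mathcal S)$, then $(p,L)\in\mathrm{pow}(\mathcal S)$, and $p^C\le p^L\le m$. Otherwise, $L$ is largest in $\partial\mathcal S$, so $p\le L$. Choosing $(q,L)\in\mathrm{pow}(\mathcal S)$, we get
$$p^C\le2^{L\times L}\le2^L\le q^L\le m.\qquad∎$$

The next lemma shows that a failure of the test can be made as large as a power set. We use three facts from [10, Chapter 5]. If $\kappa$ is infinite and $\kappa^\lambda=\kappa$, then $\operatorname{cf}\kappa>\lambda$. If $\lambda$ is a strong limit cardinal, then $\lambda^\theta=\lambda$ for $0<\theta<\operatorname{cf}\lambda$, and $\lambda^{\operatorname{cf}\lambda}=2^\lambda$. Finally, there are arbitrarily large strong limit cardinals of any given infinite regular cofinality.

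**Lemma 4.4.** *Let $s$ be infinite in the given profile, and let $\mathcal S\subseteq S_\infty$.*

1. *If $s\not\preceq\mathcal S$, then some instance of the profile has $|t|<|s|$ for all $t\in\mathcal S$.*
2. *If $(p,C)\in\mathrm{pow}(s)$ and $C\not\preceq\partial_p\mathcal S$, then some instance of the profile satisfies one of the following:*
   - *(I) $|t|\le|C|$ for all $t\in\mathcal S$;*
   - *(II) $p$ is a parameter, $|p|$ is a strong limit cardinal with $\operatorname{cf}|p|\le|C|$, and $|t|\le|p|$ for all $t\in\mathcal S$.*

*Proof.* We show by induction on $s$ that, if $s\not\preceq\mathcal S$, there are an instance, a cardinal $\lambda\ge1$, and an infinite cardinal $\kappa$ such that
$$\kappa^\lambda=\kappa\le|s|,\qquad |t|\le\lambda\ \text{ for all }t\in\mathcal S,\qquad|q|\le\kappa\ \text{ for all parameters }q.\tag{2}$$
This implies the first claim, since $\lambda<\kappa$.

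If $\mathcal S=\emptyset$, make all infinite parameters countable, and take $\lambda=1$ and $\kappa=\aleph_0$.

Suppose that $\mathcal S\ne\emptyset$ and that $p\in\mathrm{par}(s)\setminus\mathrm{par}(\mathcal S)$. Then $p$ is a parameter. Make the other infinite parameters countable. The cardinal $\lambda=\max_{t\in\mathcal S}|t|$ does not depend on $p$, so we can take $\kappa=|p|=2^\lambda$.

It remains to treat a pair $(p,C)\in\mathrm{pow}(s)$ with $C\not\preceq\partial_p\mathcal S$. The two cases below also prove the second claim.

*Case $C\not\preceq\partial\mathcal S$.* Apply the induction hypothesis to $C$ and $\partial\mathcal S$, obtaining an instance and cardinals $\lambda_0,\kappa_0$. By (1), every $t\in\mathcal S$ satisfies $|t|\le\kappa_0^{\lambda_0}=\kappa_0\le|C|$. This is (I). Since $2^{\kappa_0}\le|p|^{|C|}\le|s|$, condition (2) holds with $\lambda=\kappa_0$ and $\kappa=2^{\kappa_0}$.

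*Case $C\preceq\partial\mathcal S$.* Then $\partial_p\mathcal S\ne\partial\mathcal S$, so $p\notin\mathrm{par}(\partial\mathcal S)$. Since $\omega\in\mathrm{par}(C)\subseteq\mathrm{par}(\partial\mathcal S)$, the sort $p$ is a parameter, and neither $|C|$ nor the cardinality of any member of $\partial\mathcal S$ depends on it.

Apply the induction hypothesis to $C$ and $\partial_p\mathcal S$, obtaining an instance and $\lambda_0,\kappa_0$. Put $\theta=\operatorname{cf}\kappa_0$, so that $\lambda_0<\theta\le|C|$. Change $|p|$ to a strong limit cardinal $\lambda$ of cofinality $\theta$ that exceeds the cardinalities of all sorts in that instance.

Consider the factors of the members of $\mathcal S$. Those of the form $q$ or $q^L$ with $q\ne p$ have not changed, so they are smaller than $\lambda$. A factor $p^L$ has $L\in\partial_p\mathcal S$, hence $|L|\le\lambda_0<\theta$ and $\lambda^{|L|}=\lambda$. This gives (II). Finally, $|s|\ge\lambda^{|C|}\ge\lambda^\theta=2^\lambda$, so (2) holds with $\kappa=2^\lambda$. ∎

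**Remark 4.5.** Comparing types through arithmetic expressions is familiar from work on type isomorphisms, where the variables range over finite sets (see [9]). Here the comparison is made over infinite cardinals. The two lemmas have deliberately different scopes: success of the test gives an embedding in every structure satisfying $\mathit{Card}_S$, and failure gives a counterexample among ordinary sets.

## 5 Characterizing the Conservative Declarations

We first show that a declaration containing the power set of the old data proves a consistency statement.

**Lemma 5.1.** *Let $T$ be a finite sorted theory over $S$ such that $\Gamma_S\cup T$ has a model. Let $m\in S$, and suppose that every $(S,D)$-structure satisfying $T$ has*
$$s\le m\ \text{ for all }s\in S,\qquad m\times m\le m,\qquad 2^m\le D.$$
*Then some $\Pi^0_1$ sentence is derivable from $\Gamma_{S,D}\cup T$ and not from $\Gamma_S\cup T$.*

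*Proof.* Let $\mathsf{SO}$ be the following first-order theory with two sorts of variables, for elements and for sets. It has extensionality, the full comprehension scheme, and finitely many further axioms: injectivity of pairing, the conditions of Definition 3.1 on the sorts, and the universal closures of the sentences of $T$. Fixpoints are expressed by set quantifiers.

This theory is recursively axiomatized and interprets Peano arithmetic on $\omega$. It is consistent, because $\Gamma_S\cup T$ has a model. By Gödel's second incompleteness theorem, $\mathsf{SO}+\neg\mathrm{Con}(\mathsf{SO})$ has a model. That model is an $S$-structure satisfying $T$, so $\Gamma_S\cup T\nvdash\mathrm{Con}(\mathsf{SO})$ by Proposition 3.2.

Now take an $(S,D)$-structure satisfying $T$, and let $V$ be the closure under pairing of the union of the sorts of $S$. An element of $V$ decomposes uniquely if we split pairs until we first reach elements of sorts. So recursion gives $V\le m$, and hence $2^V\le D$. Thus an admissible set $W\subseteq D$ indexes the admissible subsets of $V$ bijectively.

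The pair $(V,W)$ is a structure for the language of $\mathsf{SO}$, and its domains and relations are admissible. Truth and falsity of formulas coded in $\omega$, under finite assignments, are defined by a simultaneous positive induction. Induction on formulas shows that this gives an admissible satisfaction relation obeying Tarski's clauses.

Every coded comprehension axiom is satisfied, since the set that it requires is definable from the satisfaction relation and is therefore admissible. The finitely many other axioms hold because $V$ contains the sorts of $S$ and is closed under pairing. By induction on coded derivations, all theorems of $\mathsf{SO}$ are satisfied. So $\mathrm{Con}(\mathsf{SO})$ is true in the structure, and Proposition 3.2 shows that it is derivable from $\Gamma_{S,D}\cup T$. ∎

A *closed instance* of an existence axiom is obtained by substituting for $R$ a pattern without free set variables, and then quantifying the free element variables universally.

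**Theorem 5.2.** *For a specification $S$ and a declaration $D$ over it, the following are equivalent.*

1. *$D$ is conservative over $S$, in the sense of Definition 2.3.*
2. *For every finite sorted theory $T\supseteq\mathit{Card}_S$ over $S$ such that $\Gamma_{S,D}\cup T$ has a model, the theories $\Gamma_{S,D}\cup T$ and $\Gamma_S\cup T$ derive the same $\Pi^0_1$ sentences.*
3. *In every instance, $|D|\le\max_{s\in S}|s|$.*
4. *For every profile, $D\preceq S_\infty$.*
5. *The existence axiom of $D$ is derivable from finitely many of its closed instances, the other axioms of $\Gamma_{S,D}$, and $\mathit{Card}_S$.*
6. *There is a countable set $\Delta$ of patterns without free set variables, possibly with new symbols, such that $\Gamma_S\cup\Delta$ has a model for every instance and $\Gamma_S\cup\Delta\models\Gamma_{S,D}$.*

*If $S$ has no parameters, it suffices to take $T=\emptyset$ in (2).*

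*Proof.* We prove $4\Rightarrow1\Rightarrow2\Rightarrow4$ and $4\Rightarrow5\Rightarrow6\Rightarrow3\Rightarrow4$.

*(4) implies (1).* Suppose that $\Gamma_S\cup T\nvdash\varphi$. Take an $S$-structure satisfying $T$ and not $\varphi$. By Lemma 4.3 for its profile, $\mathit{Trees}(D)$ is below one of its sorts. By Lemma 3.3(2), it expands to an $(S,D)$-structure on the same frame. There, $T$ is still true and $\varphi$ is still false. Hence $\Gamma_{S,D}\cup T\nvdash\varphi$.

*(1) implies (2).* Arithmetical sentences are sorted.

*(2) implies (4).* Suppose that $D\not\preceq S_\infty$ for some profile. The inclusion $\mathrm{par}(D)\subseteq\mathrm{par}(S_\infty)$ always holds, so there is $(p,C)\in\mathrm{pow}(D)$ with $C\not\preceq\partial_pS_\infty$. Take the instance of Lemma 4.4(2). Put $m=C$ in case (I) and $m=p$ in case (II).

Let $T$ contain $\mathit{Card}_S$, sentences fixing the profile, and sentences saying that auxiliary symbols inject each sort of $S$ into $m$.

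In case (II), we extend $T$ further. In the chosen instance there is a map $\rho:p\to C$ whose fibres are smaller than $|p|$. Since $|p|$ is a strong limit cardinal, exactly $|p|$ subsets of $p$ are contained in a single fibre. Choose a relation $e\subseteq p\times p$ that indexes these subsets bijectively. Using auxiliary symbols for $\rho$ and $e$, add to $T$ that $\rho$ is a function $p\to C$, and add
$$\forall c{:}C.\ \exists!z{:}p.\ \forall y{:}p.\ \big(\langle y,z\rangle\in e\leftrightarrow y\in X\wedge\rho(y)=c\big).$$
In any structure satisfying these sentences, an admissible subset $X$ of $p$ is determined by the function $c\mapsto z$. So $2^p\le p^C$ there.

In both cases, $\Gamma_{S,D}\cup T$ has a model for the chosen instance. In every $(S,D)$-structure satisfying $T$, Lemmas 4.1 and 3.3 give $m\times m\le m$ and $2^m\le p^C\le D$. By Lemma 5.1, (2) fails.

If $S$ has no parameters, there is only one instance, and case (I) holds. Lemma 4.4(1) then gives $s\preceq\{C\}$ for all $s\in S_\infty$. By Lemma 4.3, every structure already has the required injections into $C$, so we can take $T=\emptyset$.

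*(4) implies (5).* We use the general models of Appendix A. Consider a general model of $\mathit{Card}_S$, the other axioms of $\Gamma_{S,D}$, and all the closed instances. It gives an $S$-structure by Lemma B.1. By Lemma 4.3, every member of $\mathit{Trees}(D)$ has the form $r(z)$ for an operator $r$ and an element $z$. Operators have no set parameters, so every such tree is defined by a pattern without free set variables.

Let $D$ be coinductive, and let $R$ be admissible with $\mathit{Tree}(R)$. Following $R$ from the empty path gives a tree $\tau$. The reachable part $R'$ of $R$ is definable from $\tau$ and satisfies $\mathit{Tree}$. A closed instance gives $x$ with $\mathit{Beh}(x,R')$, and hence $\mathit{Beh}(x,R)$.

Let $D$ be inductive. Without using (Tab), induction and (Ext) show that $x\mapsto\tau_x$ is injective on $D$ and has well-founded values. Given an admissible $g:B[a]\to D$, form the well-founded tree with root shape $a$ and subtrees $\tau_{g(b)}$. The function $g$ is definable from this tree, so a closed instance gives its code.

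Thus the existence axiom holds in all these general models. It is derivable by Lemma A.1, and the derivation uses finitely many closed instances.

*(5) implies (6).* Let $\Delta$ consist of $\mathit{Card}_S$, these closed instances, and the axioms of $\Gamma_{S,D}$ without free set variables. Soundness gives the entailment, and every model of $\Gamma_{S,D}$ expands to a model of $\Delta$.

*(6) implies (3).* This is a form of the Löwenheim–Skolem property of fixpoint logic (see [7]), except that the old existence axioms must also be preserved. Let $M\models\Gamma_S\cup\Delta$ be a model for the given instance, and let $\lambda=\max_{s\in S}|s|$. For a large regular $\chi$, take $N\prec H(\chi)$ of size $\lambda$ that contains the structure $M$ and every inhabitant of every sort of $S$. Let $M'$ be the restriction of $M$ to $M\cap N$.

The value of a pattern is absolute for transitive models of ZFC without power set, because each fixpoint is computed by iteration along the ordinals. Applying this to the transitive collapse of $N$, we see that $M'$ satisfies $\Delta$ and all axioms of $\Gamma_S$ without free set variables.

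It also satisfies the existence axioms of $S$. All the paths lie in $N$, so a subset of $M'$ that satisfies the premise of such an axiom in $M'$ also satisfies it in $M$. The witness in $M$ is either an inhabitant of an old sort, or a code $f$ determined by the inhabitant $\mathit{cons}\langle a,f\rangle$. In both cases it belongs to $N$ and is a witness in $M'$.

Hence $M'\models\Gamma_{S,D}$, with the same parameters as $M$. By adequacy, $|D|\le|M'|\le\lambda$.

*(3) implies (4).* If $D\not\preceq S_\infty$, then $D$ is infinite in that profile, and Lemma 4.4(1) contradicts (3). ∎

**Theorem 5.3.** *Given $S$ and $D$, deciding whether $D$ is conservative over $S$ is coNP-complete. For specifications without parameters, it takes polynomial time.*

*Proof.* For a given profile, the kinds and the sets $\mathrm{par}$ and $\mathrm{pow}$ are computable in polynomial time. A failure of condition (4) is witnessed by a profile and a sequence of pairs $(p_j,s_j)\in\mathrm{pow}(s_{j-1})$, for $1\le j\le k$ and $s_0=D$, such that
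$$\mathrm{par}(s_k)\not\subseteq\mathrm{par}(\partial_{p_k}\cdots\partial_{p_1}S_\infty).$$
Each $s_j$ precedes $s_{j-1}$, so the witness has polynomial size. Without parameters, equation (1) expresses each infinite $|s|$ as some $\beth_n$ in one pass, and this decides condition (3).

For hardness, note that $\neg s:=\mu X.\,X^s$ is a singleton if $s$ is empty, and is empty otherwise. Translate a propositional formula into a sort $F$, using $\neg\neg p$ with a parameter $p$ for each variable, this operation for negation, and products for conjunction. Let $S$ contain these sorts, $\omega$, and $2\otimes F$. Let $D$ be the sort of streams over $2\otimes F$.

If the formula is unsatisfiable, $D$ is always empty. Otherwise, some instance with empty or singleton parameters makes every sort of $S$ countable and $D$ uncountable. So $D$ is conservative iff the formula is unsatisfiable. ∎

## 6 Case Study: Specifications without Parameters

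By (1), the largest sort of a specification without parameters has cardinality $\beth_n$ for some $n\ge0$. We call $n$ its *rank*. Let $\mathsf Z_k$ be classical arithmetic of order $k$, with full induction and comprehension, so that $\mathsf Z_1$ is Peano arithmetic. Let $\mathrm{Ar}(\mathsf Z_k)$ be its set of first-order arithmetical theorems.

**Theorem 6.1.** *All specifications without parameters of rank $n$ derive the same set $\mathcal A_n$ of arithmetical sentences, and*
$$\mathrm{Ar}(\mathsf Z_{n+1})\subsetneq\mathcal A_n\subseteq\mathrm{Ar}(\mathsf Z_{n+2}).$$
*Hence $\mathcal A_0\subsetneq\mathcal A_1\subsetneq\cdots$, and the union is the set of arithmetical theorems of higher-order arithmetic.*

*Proof.* Given two specifications of rank $n$, append the sorts of either to the other, sharing $\omega$. Each step is conservative. For (co)inductive sorts this is Theorem 5.2, and enumerated sorts, products, and sums exist in every frame. So both specifications have the arithmetical theorems of their union.

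*Lower bound.* By (1) and Lemma 4.1, there are infinite sorts $C_0,\dots,C_n$ with $2^{C_k}\le C_{k+1}$ for $k<n$ in every structure. Put $P_0=\omega$, and let $P_{k+1}\subseteq C_{k+1}$ index the admissible subsets of $P_k$. Then $(P_0,\dots,P_n)$ is a model of $\mathsf Z_{n+1}$. As in Lemma 5.1, it has an admissible satisfaction relation that validates all coded derivations. So $\mathcal A_n$ contains $\mathrm{Ar}(\mathsf Z_{n+1})$ and the uniform reflection principle of $\mathsf Z_{n+1}$ for arithmetical formulas. In particular, it contains $\mathrm{Con}(\mathsf Z_{n+1})$, which makes the inclusion strict.

*Upper bound.* Let $(P_0,\dots,P_{n+1})$ be a model of $\mathsf Z_{n+2}$. Take $P_n$, with its usual definable pairing, as a frame whose admissible sets are the members of $P_{n+1}$. This frame contains copies of the lower types. Naming them, their pairings, and their membership relations by auxiliary symbols, we have $P_k\times P_k\le P_k$ for $k\le n$ and $2^{P_k}\le P_{k+1}$ for $k<n$.

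Start with $\omega=P_0$ and add the sorts one at a time, maintaining that $s\le P_k$ whenever $k\le n$ and $|s|\le\beth_k$. This is immediate for enumerated sorts, products, and sums. Let $t$ be (co)inductive with $|t|\le\beth_k$. Each factor $\omega^C$ of $t$ has $k\ge1$ and $|C|\le\beth_{k-1}$, so $\omega^C\le2^{P_{k-1}}\le P_k$. Hence $\mathit{Trees}(t)\le P_k$ by Lemma 4.1, and Lemma 3.3(2) adds $t$.

The resulting structure has the natural numbers $P_0$. So every sentence of $\mathcal A_n$ holds in the given model. ∎

**Example 6.2.** Lists and finite trees over countable sorts have rank $0$, as do the conatural numbers. Streams of bits and the Brouwer trees $\mu X.\,1+X+X^\omega$ have rank $1$.

Over Peano arithmetic, strong normalization of System F implies $\mathrm{Con}(\mathsf Z_2)$. It also follows from uniform reflection for $\mathsf Z_2$, because the reducibility argument uniformly gives a $\mathsf Z_2$-proof for each term [6, Chapters 14–15]. So this statement about finite syntax is derivable from no specification of rank $0$, and from every specification of rank $1$.

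## 7 Case Study: Lists, Streams, and Moore Machines

**Lists and streams.** Condition (3) of Theorem 5.2 settles the usual examples. Lists over any sort $E$ are conservative over every specification containing $E$, and so is $\nu X.\,E+X$. Colists and infinite binary trees over $E$ are conservative once streams over $E$ have been declared. For a parameter $E$, streams over $E$ are not conservative over $E$ and the streams of bits, since $\beth_\omega^{\aleph_0}>\beth_\omega$.

**Local and global axioms.** Suppose that, in every instance, a container has a shape without positions and a shape with infinitely many positions. By rows 1 and 2 of the table, its initial algebra and its final coalgebra have the same cardinality. So the final coalgebra is conservative once the initial algebra has been declared. Given $\mathit{Card}_S$, the local axiom (Tab) then reduces the global axiom (Realisation) to finitely many closed instances.

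This is an analogue of the construction of M-types from W-types in [1], where function types are available. Some condition on the container is needed here, since the conclusion fails for lists and colists of bits.

**Moore machines.** Let $O$ and $I$ be parameters, and let $D=\nu X.\,O\times X^I$. Write $\mathit{Aut}(E)=\nu X.\,2\times X^E$ for deterministic automata over $E$.

If $S$ contains $\mathit{Aut}(O)$ and $\mathit{Aut}(I)$, then $D$ is conservative, because
$$|O|^{|I^*|}\le\max\big(2^{|O^*|},2^{|I^*|}\big).$$

Now let $S$ consist of $\omega$, the necessary enumerated sorts, $O$, $I$, $\mathit{Aut}(I)$, and the streams over $O$. Thus $S$ already has Moore machines with two outputs and Moore machines with one input.

**Proposition 7.1.** *The declaration $D$ is not conservative over this specification. However, every instance with $|O|<\aleph_{\omega_1}$ satisfies $|D|\le\max_{s\in S}|s|$.*

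*Proof.* In the profile where $O$ and $I$ are infinite, we have $\partial S_\infty=\{\omega,I\}$ and $\partial_OS_\infty=\{\omega\}$. Since $(O,I)\in\mathrm{pow}(D)$ and $I\not\preceq\{\omega\}$, condition (4) fails. An explicit witness is $|I|=\aleph_1$ and $|O|=\beth_{\omega_1}$.

The second claim is immediate if $O$ or $I$ is finite. Otherwise, put $\lambda=|I|$. We show by induction on infinite $\kappa<\aleph_{\omega_1}$ the classical bound $\kappa^\lambda\le\kappa^{\aleph_0}\cdot2^\lambda$. It is clear for $\aleph_0$. The successor step is Hausdorff's formula $(\kappa^+)^\lambda=\kappa^\lambda\cdot\kappa^+$. At a limit, $\kappa$ is the supremum of smaller infinite cardinals $\kappa_n$, for $n\in\mathbb N$, and
$$\kappa^\lambda\le\prod_n\kappa_n^\lambda\le\big(\kappa^{\aleph_0}\cdot2^\lambda\big)^{\aleph_0}=\kappa^{\aleph_0}\cdot2^\lambda.$$
For $\kappa=|O|$, the two terms on the right are the cardinalities of the streams and of the automata. ∎

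## 8 Conclusion

For the specifications of Definition 2.1, three properties of a declaration coincide: it is conservative in the sense of Definition 2.3, it needs no free set variable of its own, and it never produces a sort larger than the existing ones. A front-end that generates ML theories can test this property. It can then tell the user whether a declaration acts as a definition or can increase the logical strength of the specification.

Three questions are left open:

- whether $\mathit{Card}_S$ can be omitted when there are parameters, and what the criterion becomes if it cannot;
- which parametric declarations are conservative when the hypotheses $T$ may not have free set variables, since our proof uses one in case (II);
- whether the criterion extends to general families of positions, such as $n:\omega\vdash\{0,\dots,n-1\}$, and to indexed containers.

## Appendix A: General Models

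A *general model* is an ML model with a family of admissible subsets. Set variables range over this family, $\mu$ denotes the intersection of the admissible pre-fixpoints, and the value of every pattern is required to be admissible. We need the following version of Henkin's argument.

**Lemma A.1.** *If $\Gamma$ contains the definedness axiom, then $\Gamma\vdash\varphi$ iff $\varphi$ holds in every general model of $\Gamma$.*

*Proof.* Soundness is checked as for ordinary models. The values of patterns are admissible, so (Substitution) and (Knaster–Tarski) are sound. (Pre-Fixpoint) follows from monotonicity.

For the converse, we use the standard derived laws of membership [16, 3]. The patterns built from $y\in\varphi$ and $x=y$ by $\bot$, $\to$, and $\exists$ obey classical quantifier logic. A pattern $\varphi$ is derivable iff $\forall y.\,y\in\varphi$ is, for fresh $y$. Membership commutes with $\bot$, $\to$, and $\exists$, and
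$$y\in x\leftrightarrow y=x,\qquad y\in\varphi\,\psi\leftrightarrow\exists u,v.\ u\in\varphi\wedge v\in\psi\wedge y\in u\,v.$$
For a totality pattern $\theta=\lfloor\chi\rfloor$, such as an equality or an inclusion, we have $\theta\to\chi$ and $(y\in\theta)\leftrightarrow\theta$.

We first prove a replacement property for such a $\theta$. If all $\theta\to(\alpha_i\leftrightarrow\beta_i)$ are derivable, then so is
$$\theta\to\big(\varphi[\bar\alpha/\bar X]\leftrightarrow\varphi[\bar\beta/\bar X]\big).$$
We use induction on $\varphi$. The membership laws handle every case except $\varphi=\mu Y.\xi$. In that case, put $\delta=\mu Y.\xi[\bar\beta/\bar X]$ and $\delta'=(\theta\to\delta)$. Under $\theta$, these two patterns are equivalent. The induction hypothesis for $\xi$ and (Pre-Fixpoint) give $\xi[\bar\alpha/\bar X,\delta'/Y]\to\delta'$. Then (Knaster–Tarski) gives one implication, and the other is symmetric.

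The replacement property yields the laws of equality. It also yields
$$\varphi[\psi/X]\subseteq\psi\ \to\ (\mu X.\varphi)\subseteq\psi.\tag{3}$$
Indeed, let $\theta$ be the premise and put $\psi'=(\theta\to\psi)$. Replacement gives $\varphi[\psi'/X]\to\psi'$, and (Knaster–Tarski) applies.

Now regard each $y\in\varphi$ as an atomic first-order formula in $y$ and the free element variables of $\varphi$. The first-order formulas whose readings as patterns are derivable from $\Gamma$ are closed under first-order consequence. If $\Gamma\nvdash\varphi_0$, they therefore have a model in which $\forall y.\,y\in\varphi_0$ fails under some assignment.

In this model, define application by $y\in u\,v$ and the symbols by $y\in\sigma$. Call a set admissible if it is defined by some $y\in\psi$ with element parameters. By induction on $\varphi$, if the values of $\bar X$ are defined by $\bar\psi$, then the value of $\varphi$ is defined by $\varphi[\bar\psi/\bar X]$. The fixpoint case uses (Pre-Fixpoint) and (3). We thus have a general model. It satisfies $\Gamma$ by (Substitution), and it refutes $\varphi_0$. ∎

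## Appendix B: From General Models to Structures and Back

Proposition 3.2 follows from Lemma A.1 and the next two lemmas.

**Lemma B.1.** *A general model of $\Gamma_S$ gives an $S$-structure with the same carrier and admissible sets, and with the same true sorted sentences.*

*Proof.* The carrier has at least two elements, since $\mathit{ini}$ has empty application and definedness does not. A formula $\varphi(y)$ defines the value of the pattern $\exists y.(y\wedge\varphi)$, so we have a frame. Each (co)inductive sort $t$ is a fixpoint of $\Phi$, and $\mathit{cons}$ is injective. Hence $\mathit{Out}_t$ and $\mathit{Child}_t$ make $t$ an admissible coalgebra.

For an inductive sort, (Tab) and (Ext) give the first clause of ($\mu$), and (No Junk) gives the second.

For a coinductive sort, let $Y$ be an admissible coalgebra and let $y\in Y$. Write $y_\pi$ for the element reached from $y$ along the path $\pi$, when there is one. The set $R$ of pairs $\langle\pi,\mathit{out}(y_\pi)\rangle$ is admissible and satisfies $\mathit{Tree}$. So (Realisation) gives $x\in t$ with $\mathit{Beh}(x,R)$.

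By induction on $\pi$, the element $x_\pi$ exists iff $y_\pi$ does, and their shapes agree. The pairs $\langle y_\pi,x_\pi\rangle$ therefore form a bisimulation. It follows that the greatest admissible bisimulation between $Y$ and $t$ is total on $Y$. It is single-valued by (Bisimilarity), so it is a morphism. It contains the graph of every admissible morphism, which gives uniqueness. ∎

**Lemma B.2.** *For every $S$-structure, there is a general model of $\Gamma_S$ with the same true sorted sentences.*

*Proof.* We adapt the model of [14, Appendix B] so that it is definable inside the given frame. Its transfinite stages are unnecessary, because we only code functions with values in the data.

*The carrier.* Form two disjoint admissible copies of $M$ inside $M$, and let $M'$ be their union. Call their elements *old* and *new*. We identify the old elements with those of the given structure, and the pair of two old elements is their original pair. All other pairs, and all the objects introduced below, are new elements. They are tagged with their role and coded injectively by their components. Reserve one further new element $\infty$. The admissible sets are the admissible subsets of $M'$. The sorts of $S$, their constants, and the auxiliary symbols keep their interpretations.

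*The base axioms.* Generate the sort names inductively under $\otimes$, starting from names for $\mathit{Sort}$, for the sorts of $S$ other than products, and for the sorts $P$ and $\mathit{List}(P)$. Equal sum expressions receive the same name. Generate the paths inductively, and define the inhabitants of each name by recursion.

Definedness returns $M'$, and $\mathit{ini}$ returns $\emptyset$. The symbols for pairs, projections, inhabitants, families, sort operators, and paths act as their axioms prescribe, using new elements for partial applications. In particular, a family returns the name of $B_i$ on the block $A_i$.

Every element used in this way as an operation or partial application is given the value $\{\infty\}$ at $\infty$, unless it is $\mathit{ini}$ or already has a nonempty value there. We do the same for the constructors and destructors below. No axiom constrains these values. Applications that we do not specify are empty.

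*Codes.* For each (co)inductive sort $t$, the first clause of ($\mu$) holds. In the coinductive case, adjoin to $t$ a root with shape $a$ and children $g$. The morphisms from this coalgebra into $t$ correspond exactly to the elements with that shape and those children, so there is exactly one such element.

For each $t$ and each block with $A_i$ and $B_i$ nonempty, fix a shape $a_{t,i}\in A_i$. A triple $(t,i,x)$, where $x\in t$ has shape $a_{t,i}$, represents the function $b\mapsto x\cdot b$. For a fixed $(t,i)$, each admissible function $B_i\to t$ is represented exactly once. If several triples represent the same function, keep the one whose $(t,i)$ comes first in a fixed order. The remaining triples are the codes. A code applies as the function that it represents.

Positions are old, and every element other than a code either has empty application everywhere or has a nonempty value at $\infty$. So, for nonempty $B[a]$, the pattern $\top^{B[a]}$ is matched exactly by the codes with domain $B[a]$. This gives (Ext) and (Tab).

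*Constructors and destructors.* Let $a\in A$ and $f\in\top^{B[a]}$. If all values of $f$ lie in $t$, let $\mathit{cons}\langle a,f\rangle$ be the element of $t$ with shape $a$ and children $f$. Otherwise, let it be a new element tagged with $(t,a,f)$. The destructors return $a$ and $f$. Functionality and the confusion axioms follow.

We have $\Phi(t)=t$, so the induction clause of ($\mu$) gives (No Junk). For (No Cojunk), suppose that $X\subseteq\Phi(X)$. Every old element of $X$ lies in $t$. All values of codes are old, so $\Phi(X)\subseteq t$, and hence $X\subseteq t$.

*Bisimilarity and realisation.* The greatest bisimulation on a coinductive sort is an admissible coalgebra whose two projections are morphisms. They coincide by ($\nu$), which gives (Bisimilarity).

If $R$ is admissible and satisfies $\mathit{Tree}$, the paths to which it assigns shapes form an admissible coalgebra. Let $h$ be its morphism into $t$, and let $x$ be the image of the empty path. By induction, whenever an element is reached from $x$ along $\pi$, the path $\pi$ belongs to this coalgebra and that element is $h(\pi)$. Hence $\mathit{Beh}(x,R)$ holds.

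Application and all symbols are admissible, so every pattern has an admissible value, and we have a general model of $\Gamma_S$. A sorted sentence involves only old elements and the traces of its set variables on them. It therefore has the same truth value as in the given structure. ∎
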